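# Scalability and common stability margins in freely wired nonlinear networks with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protocol is scalable when the effect of disturbances on each agent is bounded independently of the network size. We characterize this property for nonlinear heterogeneous agents whose delays vary independently in prescribed bounded sets. The agents have bounded Jacobians, listen to at most $m$ neighbours, and have uniformly exponentially stable linearizations in isolation. We require an exponential bound with linear gain for all wirings, feedforward inputs and reference offsets. In this setting, scalability is equivalent to a stability margin shared by the periodic solutions of all finite networks, with no condition on network transients. Moreover, feedforward networks can amplify small signals geometrically if and only if some finite $m$-regular network has a linearly unstable periodic solution. The equivalence can fail if the wirings are restricted or if only equilibria are tested.

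## I. Introduction

Stability of a network does not prevent an error from growing as it passes between agents. Xie, Russo and Middleton [1] therefore asked for disturbance bounds that are independent of the number of agents. They obtained such bounds for nonlinear delayed networks from contraction in a max-separable metric. Their simulations show three behaviours: scalable, stable but not scalable, and unstable after a change of wiring. They left open how conservative their conditions are, how to use bounds on the delays, how to treat heterogeneous delays, and what causes scalability to be lost.

We show that, for protocols meant to work under every wiring, the second and third behaviours have the same cause. If small signals grow geometrically along stable feedforward networks, the same agents can be assembled into an unstable finite network. Conversely, a common stability margin forces a size-independent disturbance bound.

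*Related work:* Scalability extends string stability [2] to general topologies. Sufficient conditions for nonlinear networks are given in [3], [4] and, with delays, in [1], [5], [6]. Small-gain theorems for infinite networks [7] give sufficient conditions in terms of gains assigned to the agents. For identical linear time-invariant vehicles, the connection between string stability and stability of rings is well known [8], [9]. For heterogeneous vehicles, [9] shows that string stability suffices for local stability of the ring. Loss of stability in growing linear consensus networks is studied in [10].

The frequency-by-frequency argument behind the ring criterion is unavailable along time-varying solutions, because the linearized agents mix frequencies. The closest mathematical result is the Berger–Wang formula [11], extended to precompact sets of compact operators by Shulman and Turovskii [12]. It recovers the growth of products from their spectra, but can fail without compactness [13]. The input-output operators of our agents are not compact, and signals reach an agent along exponentially many paths. The relevant growth rate is a relative of the $1$-radius of a matrix family [14].

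*Statement of the contributions:* We consider agents with bounded Jacobians and at most $m$ neighbours that are uniformly exponentially stable in isolation. Wirings, feedforward inputs and offsets are arbitrary, and each agent's delays vary in a prescribed bounded set. We prove the following.

- Exponential scalability is equivalent to a common Floquet margin, and also to a finite-depth gain condition (Proposition 1). Both conditions are exact for the given delay sets.
- Geometric amplification occurs exactly when some finite network has a linearly unstable periodic solution. All in-degrees and out-degrees of that network can be taken equal to $m$ (Proposition 2).
- Loss of scalability and onset of instability have the same critical coupling gain (Corollary 2). For the formation protocol of [1], the largest number of neighbours compatible with scalability is exactly 32.

## II. Mathematical preliminaries

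We write $|\cdot|$ for the Euclidean norm. The space $\mathcal X$ consists of the bounded continuous functions $\mathbb R\to\mathbb C^n$, with supremum norm $\|\cdot\|$, and $\mathcal X_T$ is its $T$-periodic subspace. The shift is $(S^hu)(t)=u(t-h)$. Scalar functions also denote multiplication operators, and a norm and its operator norm share a symbol.

The spectral radius satisfies $\operatorname{spr}(XY)=\operatorname{spr}(YX)$ and is norm-continuous at every compact operator [15]. In a real normed space of dimension $k$,

$$\sum_\ell\|y_\ell\|\le k\max_\pm\Big\|\sum_\ell\pm y_\ell\Big\|. \tag{1}$$

To see this, expand in an Auerbach basis and choose the signs separately for each coordinate.

*Useful results:* The first lemma combines [12] (see also [13, Theorem 1.3]) with the norm construction of Rota and Strang [16].

**Lemma 1.** *Let $\Sigma$ be a norm-precompact set of compact operators on a complex Banach space. Suppose every finite product of its elements has spectral radius at most $1$. Then, for each $c>1$, there is an equivalent norm with $\|M\|_*\le c$ for all $M\in\Sigma$.*

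Call an operator *rapidly approximable* if its distance from the operators of rank at most $k$ is $O(k^{-c})$ for every $c>0$. The following substitute for (1) is proved in the Appendix.

**Lemma 2.** *Let $J_1,J_2$ be rapidly approximable on $\mathcal X$ and let $0<\vartheta<1$. There is a constant $C=C(J_1,J_2,\vartheta)$ with the following property. For every equivalent norm $\|\cdot\|_*$ there is an equivalent norm $\|\cdot\|_\circ$ such that every finite family $M_\ell=J_2E_\ell J_1$, with $E_\ell$ bounded, satisfies*

$$\sum_\ell\|M_\ell\|_\circ\le C\Big(\max_\pm\Big\|\sum_\ell\pm M_\ell\Big\|_*\Big)^{\vartheta}\Big(\max_\pm\Big\|\sum_\ell\pm E_\ell\Big\|\Big)^{1-\vartheta}.$$

## III. Statement of the problem

Fix integers $n,m,\bar m\ge1$ and a delay bound $\tau_0\ge0$. An agent has state in $\mathbb R^n$. It reads its own state through port $0$ and other states through ports $1,\dots,m$. Each port delivers $\bar m$ delayed samples.

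A *type* $a$ consists of a $C^1$ function $f_a$ and a nonempty set $\Theta_a\subset[0,\tau_0]^{(m+1)\bar m}$ of delay vectors. A *library* is a set of types. A *network* consists of $N$ agents with types $a_i$ from the library and a wiring $\pi_k(i)\in\{0,\dots,N\}$, $1\le k\le m$. Its dynamics are

$$\dot x_i=f_{a_i}(v_i(t))+\nu_i(t)+d_i(t),\qquad v_{ikl}(t)=x_{\pi_k(i)}(t-\tau_{ikl}(t))+\delta_{ikl}(t). \tag{2}$$

Here $\pi_0(i)=i$, $\delta_{i0l}=0$ and $x_0=0$. Thus a port wired to $0$ receives a leader signal. The feedforward inputs $\nu_i$, offsets $\delta_{ikl}$ and disturbances $d_i$ are measurable, locally bounded and $\mathbb R^n$-valued. The delays are measurable with $\tau_i(t)\in\Theta_{a_i}$. Initial histories are continuous.

A network is *regular* if every agent listens to $m$ distinct other agents and is heard by exactly $m$ agents.

**Remark 1.** Model (2) includes the networks of [1] that have bounded in-degree, bounded Jacobians and no explicit time dependence other than through these signals. The offsets are the desired relative states of formation control. A singleton $\Theta_a$ prescribes constant delays. Otherwise, different agents may have different delay signals.

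A *regime* $e=(a,x,v,\tau)$ describes one agent on the whole time axis. It consists of a type, a locally Lipschitz curve $x$, measurable locally bounded port signals $v=(v_{kl})_{k\ge1}$, and admissible delays $\tau$. Put $v_{0l}(t)=x(t-\tau_{0l}(t))$, and let $B_{kl}(t)$ be $\partial f_a/\partial v_{kl}$ along the regime. The linearized agent is

$$\dot z=\sum_lB_{0l}(t)z(t-\tau_{0l}(t))+\sum_{k\ge1,\,l}B_{kl}(t)u_k(t-\tau_{kl}(t))+b(t). \tag{3}$$

We call $B_{kl}(t)$ and $\tau_{kl}(t)$ its *coefficients*.

**Assumption 1.** There are $L,C_0,\alpha>0$ such that, in every regime:

(a) $\|B_{kl}(t)\|\le L$;

(b) solutions of (3) with $u=0$ and $b=0$ satisfy $|z(t)|\le C_0e^{-\alpha(t-t_0)}\sup_{[t_0-\tau_0,t_0]}|z|$ for $t\ge t_0$.

### A. Control goal

**Definition 1.** A library is *scalable* if there are $C,\varepsilon>0$ such that

$$\max_i|x_i(t)-x_i^d(t)|\le Ce^{-\varepsilon t}\max_i\sup_{[-\tau_0,0]}|x_i-x_i^d|+C\max_i\|d_i\|_{\mathcal L_\infty} \tag{4}$$

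for all $t\ge0$, all networks and all $\nu,\delta,\tau$. Here $x$ is any solution of (2), and the desired solution $x^d$ is any solution with the same $\nu,\delta,\tau$ and $d=0$.

This is the exponential form of the $\mathcal L_\infty$-scalable input-to-state stability of [1], required around every desired solution. Assumption 1(b) is necessary for it: differentiate (4) for one agent with all its ports wired to $0$.

A *periodic solution* is a solution with $d=0$ that shares a period $T$ with $\nu,\delta,\tau$. A number $s\in\mathbb C$ is a *Floquet exponent* if the linearized network has a nonzero solution $e^{st}\phi(t)$ with $\phi$ of period $T$. The periodic solution is *unstable* if it has an exponent with $\operatorname{Re}s>0$. Set

$$\Lambda=\sup\{\operatorname{Re}s:\ s\text{ is a Floquet exponent of a periodic solution of some network}\}.$$

## IV. Technical results

Assumption 1 is in force throughout this section.

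### A. Main statements

Let $X(t,t')$ be the fundamental matrix of (3) with $u=0$. Gronwall's inequality on $[t',t'+\tau_0]$ and Assumption 1 give $\|X(t,t')\|\le Ce^{-\alpha(t-t')}$. For $\operatorname{Re}s>-\alpha$, define the *links* of a regime by

$$(K_k(s)u)(t)=\sum_l\int_{-\infty}^te^{-s(t-t'+\tau_{kl}(t'))}X(t,t')B_{kl}(t')u(t'-\tau_{kl}(t'))\,dt'. \tag{5}$$

By variation of constants [17], $z=e^{st}\sum_kK_k(s)u_k$ solves (3) with inputs $e^{st}u_k$ and $b=0$. By Assumption 1(b), it is the only solution with $e^{-st}z$ bounded.

A *tree of depth $r$* assigns a regime to every word of length less than $r$ over $\{1,\dots,m\}$. Words of equal length form a *layer*. For a leaf $\ell=k_1\cdots k_r$, put

$$K_\ell=K^{\emptyset}_{k_1}K^{k_1}_{k_2}\cdots K^{k_1\cdots k_{r-1}}_{k_r},$$

where superscripts indicate nodes. The *gain* of the tree is $\sup\{\|\sum_\ell K_\ell u_\ell\|:\|u_\ell\|\le1\}$.

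For real $\lambda>-\alpha$, let $g_r(\lambda)$ be the supremum of these gains at $s=\lambda$, with $g_0=1$. Since $g_{r+r'}\le g_rg_{r'}$, we may define

$$\rho(\lambda)=\lim_rg_r(\lambda)^{1/r}=\inf_{r\ge1}g_r(\lambda)^{1/r}.$$

Thus $\rho(0)$ is the worst small-signal amplification per hop in feedforward networks.

**Proposition 1.** *Under Assumption 1, the following are equivalent:*

*(i) the library is scalable;*

*(ii) $\Lambda<0$;*

*(iii) $g_r(0)<1$ for some $r$.*

*When they hold, any rate $0<\varepsilon<\min\{\alpha,-\Lambda\}$ can be used in (4).*

**Proposition 2.** *Under Assumption 1, for every $\lambda>-\alpha$,*

$$\rho(\lambda)>1\iff\Lambda>\lambda.$$

*In that case, some regular network has a Floquet exponent with real part greater than $\lambda$. In particular, $\rho(0)>1$ if and only if some regular network has an unstable periodic solution.*

**Remark 2.** Condition (ii) concerns only asymptotic rates near periodic solutions. Nevertheless, it controls transients globally and uniformly in $N$. By Proposition 2, it is enough to check it on regular networks. For $m=1$, these are unions of rings.

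**Remark 3.** The proof splits each link into a nearly time-invariant part and a sum of terms localized in time. Fourier analysis controls the first part, and the remaining terms are compact. This parallels the separation of essential and compact parts in the generalized Berger–Wang formula [13].

### B. Two auxiliary lemmas

**Lemma 3.** *Fix $\lambda>-\alpha$, and put $\gamma=(\lambda+\alpha)/2$ and $K=K_k(\lambda)$. The following hold uniformly over regimes.*

*(a) $|(Ku)(t)|\le C\sup_{t'}e^{-\gamma|t-t'|}|u(t')|$, and $Ku$ has Lipschitz constant at most $C\|u\|$.*

*(b) If two regimes have the same coefficients outside $U\subset\mathbb R$, their links satisfy $|(Ku-K'u)(t)|\le Ce^{-\gamma\operatorname{dist}(t,U)}\|u\|$.*

*(c) $K_k(s)$ is analytic in $s$ and tends to zero in norm as $s\to+\infty$. Shifting the regime conjugates it by the shift. For a $T$-periodic regime, it is a compact operator on $\mathcal X_T$.*

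*Proof.* Formula (5) gives the first bound, analyticity, decay and shift covariance. Equation (3) gives the Lipschitz bound, also for complex $s$, and compactness follows from Arzelà–Ascoli.

For (b), consider the two responses to $e^{\lambda t}u$. Their difference solves (3) with zero port inputs and a forcing supported in $U$ that satisfies $|b(t)|\le Ce^{\lambda t}\|u\|$. Integrating against $X$ gives the bound. ∎

**Lemma 4.** *If $\rho(\lambda_1)\le1$, then $\rho(\lambda)<1$ for all $\lambda>\lambda_1$. If $\rho(\lambda_2)<1$, then $\rho(\lambda)<1$ for some $\lambda\in(-\alpha,\lambda_2)$.*

*Proof.* Let $-\alpha<\lambda_1<\lambda<\lambda_2$ and $c>0$. By shift covariance, $g_r$ can be computed from outputs at $t=0$. Use a continuous partition of unity to split each input into a part $u^1$ supported in $t\le-cr$ and a part $u^2$ supported in $t\ge-cr-1$. Since

$$(K_\ell(\lambda)u^i)(0)=\big(K_\ell(\lambda_i)e^{(\lambda-\lambda_i)t}u^i\big)(0),$$

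taking $r$-th roots gives

$$\rho(\lambda)\le\max\{e^{-c(\lambda-\lambda_1)}\rho(\lambda_1),\ e^{c(\lambda_2-\lambda)}\rho(\lambda_2)\}.$$

For the first claim, take $\lambda_2$ so large that $\rho(\lambda_2)<1$, and then take $c$ small. For the second, fix $\lambda_1$, take $c$ large, and then take $\lambda$ close to $\lambda_2$. ∎

### C. Proof of Proposition 2

Suppose first that a Floquet solution $z$ has an exponent with real part $\lambda'>\lambda$. The bounded signals $u_i=e^{-\lambda't}z_i$ satisfy $u_i=\sum_kK^i_k(\lambda')u_{\pi_k(i)}$, with $u_0=0$. Iterating this identity unfolds the network into trees. Branches wired to $0$ are filled with arbitrary regimes and zero inputs. Hence $g_r(\lambda')\ge1$ for all $r$, and Lemma 4 gives $\rho(\lambda)>1$.

For the converse, assume that **no regular network has a Floquet exponent with real part greater than $\lambda$**. We show that $\rho(\lambda)\le1$. Links are evaluated at $\lambda$ unless stated otherwise. Constants $C$ may depend on the library and on parameters already fixed, but never on regimes, trees, depths or time positions.

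**Step 1: closing periodic trees.** A *signed tree* is an operator $G=\sum_\ell\epsilon_\ell K_\ell$ of depth at least one, with $\epsilon_\ell=\pm1$. A product of signed trees is a signed tree. We claim that $\operatorname{spr}G\le1$ on $\mathcal X_T$ whenever its regimes are $T$-periodic.

Suppose otherwise. By continuity and Lemma 3(c), there is a real $s_0>\lambda$ at which $G(s_0)$ has an eigenvalue $\mu_0$ of modulus one. The eigenvalues of $G(s)$ near $\mu_0$ are the zeros of an analytic determinant $\Phi(s,\mu)$, taken on the corresponding Riesz subspace [15]. Since $\mu_0-G(s)$ is invertible for large $s$, the analytic Fredholm theorem shows that $\Phi(\cdot,\mu_0)\not\equiv0$.

By Rouché's theorem, a root of unity close to $\mu_0$ is an eigenvalue of $G(s)$ for some $s$ with $\operatorname{Re}s>\lambda$. Replacing $G$ by a power, we obtain a signed tree of depth $r\ge2$ with

$$G(s)\phi=\phi,\qquad 0\ne\phi\in\mathcal X_T.$$

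We now build a network, realizing the signs by the standard double cover of a signed graph. For every word $\mathsf n$ of length $j<r$ and every sign $\sigma$, take $m^{r-j}$ agents labelled $(\mathsf n,\sigma)$.

- If $j<r-1$, distribute their $k$-th ports evenly among the agents $(\mathsf nk,\sigma)$.
- If $j=r-1$, wire their $k$-th ports to agents $(\emptyset,\sigma\epsilon_{\mathsf nk})$. For each root sign there are $m^{r+1}$ such ports and $m^r$ root agents. List the ports agent by agent and assign them cyclically.

This network is regular. Give each agent the type, curve and delays of its regime. Choose its offsets so that its ports receive the regime's signals $v$, and put $\nu_i=\dot x_i-f_{a_i}(v_i)$. This defines a $T$-periodic solution.

Let $\phi_{\mathsf n}$ be the output, at the parameter $s$, of the subtree at $\mathsf n$ when its leaves receive $\epsilon_\ell\phi$. Since $\phi_\emptyset=\phi$, the signals $\sigma e^{st}\phi_{\mathsf n}$ solve the linearized network. This contradicts our assumption and proves the claim.

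Let $\mathcal C_T$ be the norm-closed convex hull of the operators $GS^h$ on $\mathcal X_T$, where $G$ is a $T$-periodic signed tree and $h\in T\mathbb Q$. Shifts can be moved to the right by shifting regimes. These generators therefore form a semigroup, and each has a power that is a signed tree. Lemma 1, applied to finite subsets, and continuity of the spectral radius give

$$\operatorname{spr}Z\le1\qquad(Z\in\mathcal C_T). \tag{6}$$

The set $\mathcal C_T$ is closed under products and under multiplication by shifts in $T\mathbb Q$. It also contains every $T$-periodic signed tree in which convolution with a smooth, compactly supported probability density is inserted to the left of some entire layers. Indeed, such a convolution is a strong limit on $\mathcal X_T$ of convex combinations of these shifts. The convergence is in norm after composition with a compact link.

**Step 2: time-invariant trees.** For each type, fix a constant regime $(a,0,0,\tau_a)$. Call it *frozen* and denote its links by $F$. We claim that the supremum $g_j^F$ of the gains of frozen trees of depth $j$ satisfies

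$$\lim_j(g_j^F)^{1/j}\le1. \tag{7}$$

Each $F$ is convolution with a causal kernel bounded by $Ce^{-2\gamma t}$. The transfer matrices $\hat F(\omega)$ are therefore uniformly Lipschitz in $\omega$. Applying Lemma 3(a) to sinusoids gives $\|\hat F(\omega)\|\le C/(1+|\omega|)$.

Let $\sigma_j(\omega)$ be the supremum of $\sum_\ell\|\hat F_\ell(\omega)\|$ over frozen trees of depth $j$. It is continuous in $\omega$ and submultiplicative in $j$.

Fix $\omega$ and $r$. The signed sums $\sum_\ell\pm\hat F_\ell(\omega)$ of depth $r$ form a bounded set of matrices. By (6), their products have spectral radius at most one. Lemma 1 and (1) give a norm in which $\sum_\ell\|\hat F_\ell(\omega)\|_*\le4n^2$ for all these trees. Thus $\lim_j\sigma_j(\omega)^{1/j}\le(4n^2)^{1/r}$. Since $r$ is arbitrary, this limit is at most one.

Let $\beta>1$. Every frequency has a neighbourhood on which $\sigma_j<\beta^j$ for some $j$, and $\sigma_1\le1$ at high frequencies. Compactness and submultiplicativity give $\sigma_j\le C\beta^j$ uniformly. Hence, for $j\ge2$,

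$$\sigma_j(\omega)\le\sigma_1(\omega)^2\sigma_{j-2}(\omega)\le\frac{C\beta^j}{1+\omega^2}.$$

By Fourier inversion, the kernels $\mathsf f_\ell$ of $F_\ell$ satisfy $\sum_\ell\|\mathsf f_\ell(t)\|\le C\beta^j$. They also satisfy $\sum_\ell\int e^{\gamma t}\|\mathsf f_\ell(t)\|dt\le C^j$. Splitting $\sum_\ell\int\|\mathsf f_\ell\|$ at a sufficiently large constant multiple of $j$ yields $g_j^F\le Cj\beta^j+1$. This proves (7).

**Step 3: localizing the time variation.** Suppose, for a contradiction, that $\rho:=\rho(\lambda)>1$. Fix $1<\beta<\min\{\rho,3\}$.

Let $\Psi$ be convolution with a smooth probability density supported in $[-\eta,\eta]$, and put $P=\Psi^2$. For a link $K$ and the frozen link $F$ of the same type and port, set

$$R=K-PK+PF.$$

Lemma 3(a) gives $\|R-F\|=\|(I-P)(K-F)\|\le C\eta$. By (7), there is $j_0$ with $g^F_{j_0}<\beta^{j_0}$. Fix $\eta$ so small that trees of depth $j_0$ with links $R$ have gain at most $\beta^{j_0}$. Then

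$$\text{trees of depth $j$ with links $R$ have gain at most }C\beta^j. \tag{8}$$

For a regime $e$ and $p\in\mathbb Z$, define a regime $e^p$ as follows. Multiply $x$ by the ramp that equals $1$ up to time $p$ and $0$ from time $p+1$. Keep $(v,\tau)$ up to time $p$, and use the frozen values afterwards.

Let $K^{[p]}$ be the corresponding link and put $D^p=K^{[p+1]}-K^{[p]}$. The data of $e^p$ and $e^{p+1}$ agree outside $[p,p+2]$, so their coefficients agree outside $[p,p+2+\tau_0]$. Lemma 3(b) gives

$$|(D^pu)(t)|\le Ce^{-\gamma|t-p|}\|u\|. \tag{9}$$

It also shows that $K^{[p]}u$ tends locally uniformly to $Ku$ as $p\to\infty$, and to $Fu$ as $p\to-\infty$. Therefore

$$K=R+\sum_{p\in\mathbb Z}PD^p. \tag{10}$$

On each input, the series converges boundedly and locally uniformly. All operators applied to it below preserve this convergence.

Put $\gamma'=\gamma/8$ and

$$w(t)=1/\cosh(\gamma't),\qquad J_1=w^{-1}\Psi w^2,\qquad J_2=w^{-2}\Psi w^3.$$

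By (9), $\|w^{-3}S^{-p}D^p\|\le C$. Moreover,

$$PD^p=(S^pwJ_1)(J_2w^{-3}S^{-p}D^p). \tag{11}$$

Both $J_i$ map the unit ball to smooth functions whose derivatives of each order are uniformly $O(e^{-\gamma'|t|})$. Interpolate these functions by piecewise polynomials of degree $c$ at $O(k)$ equally spaced points of $[-\sqrt k,\sqrt k]$, with ramps to zero outside. The error is $O(k^{-c/2})$ for every fixed $c$. Hence $J_1$ and $J_2$ are rapidly approximable.

**Step 4: a spectral bound for compact blocks.** Fix $r\ge1$. Given $j\ge0$, $p,q\in\mathbb Z$ and a tree of depth $1+r+j$, form along each path the operators

$$Y_\ell=S^{-p}D^p\underbrace{K\cdots K}_{r}\underbrace{R\cdots R}_{j}S^{p+q},\qquad E_\ell=w^{-3}Y_\ell w,\qquad M_\ell=J_2E_\ell J_1.$$

Each factor uses the regime and port at its position on the path. We claim that

$$\Big\|\sum_\ell\pm E_\ell\Big\|\le\min\{Cg_r\beta^j,\ C^{1+r+j}e^{-\gamma'|q|/2}\}. \tag{12}$$

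The first bound follows from (8) and (9). For the second, let $\|u\|\le1$. Lemma 3(a) bounds $|(Y_\ell wu)(t)|$ by $C^{1+r+j}e^{-\gamma'|t-q|}$, while (9) bounds it by $C^{1+r+j}e^{-8\gamma'|t|}$. Take the geometric mean, multiply by $w^{-3}$, and sum over the leaves.

Let $\Sigma_r$ consist of all operators $(2\cdot3^j)^{-1}\sum_\ell\pm M_\ell$. By (12), it has the form $J_2\mathcal BJ_1$ with $\mathcal B$ bounded. Approximating $J_1$ and $J_2$ by finite-rank operators shows that it is a precompact set of compact operators.

We next show that its products have spectral radius at most one. By cyclic permutation and (11), such a product has the same spectral radius as the compact operator

$$Z=PY^1PY^2\cdots PY^k,\qquad Y^i=(2\cdot3^{j_i})^{-1}\sum_\ell\pm Y^i_\ell.$$

Only finitely many regimes occur in $Z$, counting the frozen ones and those of the form $e^p$. For a large integer $T$, make each of them periodic as follows. Multiply its curve by the trapezoid equal to $1$ on $|t|\le T/2-1$ and to $0$ at $\pm T/2$. Then repeat all its data from $[-T/2,T/2)$. Let $Z_T$ be the resulting operator on $\mathcal X_T$.

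Expanding $D^p$ gives two terms, and expanding each layer of links $R$ gives three. Thus each periodized $Y^i$ is an average of operators shown in Step 1 to lie in $\mathcal C_T$. By (6), $\operatorname{spr}Z_T\le1$.

Define $\iota:\mathcal X_T\to\mathcal X$ by restricting to $[-T/2,T/2]$ and extending by constants. Define $\varpi:\mathcal X\to\mathcal X_T$ by adding a linear ramp on $[T/2-1,T/2]$ to match the endpoint values, and then repeating. Then $\varpi\iota=I$ and $\|\varpi\|\le3$.

For $\|u\|\le1$, we have $|u-\varpi u|(t)\le Ce^{\gamma(|t|-T/2)}$. Periodization leaves the coefficients unchanged on $|t|\le T/2-1-\tau_0$. Applying Lemma 3(a) and (b) factor by factor gives

$$|Zu-Z_T\varpi u|(t)\le C_Ze^{\gamma(|t|-T/2)},$$

where $C_Z$ is independent of $T$.

The coefficients of the periodized $e^p$ and $e^{p+1}$ agree outside $[p,p+2+\tau_0]+T\mathbb Z$. The leading factor $PS^{-p}D^p$ therefore gives $|Z_T\varpi u|(t)\le C_Ze^{-\gamma|t|}$ for $|t|\le T/2$. The same bound holds for $Zu$ at all times. Use the difference estimate on $|t|\le T/4$ and these decay estimates elsewhere to obtain

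$$\|\iota Z_T\varpi-Z\|\le 2C_Ze^{-\gamma T/4}.$$

Since $\operatorname{spr}(\iota Z_T\varpi)=\operatorname{spr}Z_T$ and $Z$ is compact, we conclude that $\operatorname{spr}Z\le1$.

Lemma 1 now gives an equivalent norm, depending on $r$, in which

$$\Big\|\sum_\ell\pm M_\ell\Big\|_*\le4\cdot3^j. \tag{13}$$

The right-hand side does not depend on $r$.

**Step 5: summing over paths and times.** Choose $\vartheta\in(0,1)$ with $\beta_1:=3^\vartheta\beta^{1-\vartheta}<\rho$, and choose $\kappa$ with

$$\max\{\beta_1,\rho^{1-\vartheta}\}<\kappa<\rho.$$

Note that $\beta<\kappa$. Take the norm $\|\cdot\|_\circ$ from Lemma 2, and let $c_{j,q}$ be the supremum of $\sum_\ell\|M_\ell\|_\circ$ over $p$ and over trees.

Apply Lemma 2 with (12) and (13). Use the first bound in (12) for $|q|$ up to a large constant multiple of $1+r+j$, and the second bound beyond that. Since $g_r\ge1$, this gives

$$\sum_qc_{j,q}\le C(1+r+j)g_r^{1-\vartheta}\beta_1^j,$$

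with $C$ independent of $r$. As $g_r^{1/r}\to\rho$, we can fix $r$ so large that

$$\sum_{j,q}\kappa^{-(1+r+j)}c_{j,q}\le C(1+r)\kappa^{-r}g_r^{1-\vartheta}\le\tfrac12. \tag{14}$$

For $H\ge1$, define

$$y_H=\sup\Big\|J_2w^{-3}S^{-p}\sum_\ell D^pK\cdots Ku_\ell\Big\|_\circ,$$

where the supremum is over $p$, trees of depth $H$, and inputs with $\|u_\ell\|\le1$. Along any path of length $H'$, formula (10) gives

$$K\cdots K=R\cdots R+\sum_{j=0}^{H'-1}\sum_{p'\in\mathbb Z}\underbrace{R\cdots R}_{j}\,PD^{p'}K\cdots K. \tag{15}$$

Apply (15) after the first $1+r$ layers, write $p'=p+q$, and factor $PD^{p'}$ by (11). Together with (8), this yields

$$y_H\le C_r\beta^H+\sum_{j=0}^{H-r-2}\sum_qc_{j,q}\,y_{H-1-r-j}.$$

After enlarging $C_r$, this also holds for $H\le r+1$, with an empty sum. Induction and (14) give $y_H\le2C_r\kappa^H$.

Finally, apply (15) at the root of a tree of depth $H$. Since $\sum_pw(t-p)$ is bounded, (8) and (11) give

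$$g_H\le C\beta^H+C_r'\sum_{j<H}\beta^jy_{H-j}\le C_r''\kappa^H.$$

Thus $\rho\le\kappa<\rho$, a contradiction. ∎

### D. Proof of Proposition 1

*(i) implies (ii).* Differentiate (4), with $d=0$, with respect to the initial history of a periodic solution. Every solution of the linearized network is $O(e^{-\varepsilon t})$. Hence $\Lambda\le-\varepsilon$.

*(ii) implies (iii).* Let $0<\varepsilon<\min\{\alpha,-\Lambda\}$, and choose $\lambda_1$ with $\max\{-\alpha,\Lambda\}<\lambda_1<-\varepsilon$. Proposition 2 gives $\rho(\lambda_1)\le1$. By Lemma 4, $\rho(-\varepsilon)<1$ and $\rho(0)<1$.

*(iii) implies (i).* We have $\rho(0)<1$. By Lemma 4, $\rho(-\varepsilon)<1$ for some $\varepsilon\in(0,\alpha)$. We prove (4) for any such $\varepsilon$, which also establishes the claim about the rate.

By continuous dependence, we may assume that the histories are Lipschitz. Let $\Delta_0$ and $\Delta_d$ be the two maxima on the right of (4). For $\zeta\in[0,1]$, let $x^\zeta$ solve (2) with history $x^d+\zeta(x-x^d)$ and disturbance $\zeta d$. Extend the data of each agent to earlier times by constants to obtain a regime.

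The derivative $z=\partial_\zeta x^\zeta$ solves the linearized network with forcing $d$. Gronwall's inequality in the norm $\max_i|\cdot|$ bounds it by $C(\Delta_0+\Delta_d)$ up to time $1+\tau_0$.

Let $\chi$ be the ramp from $0$ at $t=0$ to $1$ at $t=1$. Then $\chi z$ solves the linearized network on $\mathbb R$ with forcing $\chi d+b$. Here $b$ is supported in $[0,1+\tau_0]$ and $|b_i|\le C(\Delta_0+\Delta_d)$. The responses $y_i'$ and $y_i''$ of isolated agent $i$ to $\chi d_i$ and $b_i$ satisfy

$$\|y_i'\|\le C\Delta_d,\qquad\|e^{\varepsilon t}y_i''\|\le C(\Delta_0+\Delta_d).$$

Put $(\mathbf Ku)_i=\sum_kK_k^i(0)u_{\pi_k(i)}$. Unfolding into trees bounds $\mathbf K^r$ by $g_r(0)$ in the norm $\max_i\|u_i\|$, and by $g_r(-\varepsilon)$ in the norm $\max_i\|e^{\varepsilon t}u_i\|$. Both sequences are summable.

The series $\sum_r\mathbf K^r(y'+y'')$ solves the same equation as $\chi z$ and vanishes for $t\le0$, so the two coincide. Consequently,

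$$|z_i(t)|\le Ce^{-\varepsilon t}\Delta_0+C\Delta_d,$$

with $C$ independent of the network, its signals and $\zeta$. Integrating over $\zeta$ proves (4). ∎

## V. Using the results in design

### A. Decay rates and gain margins

A common decay rate already gives a common bound on transients.

**Corollary 1.** *A finite library with bounded Jacobians is scalable if and only if there is $\varepsilon>0$ such that every network satisfies (4) for $d=0$. The constant $C$ may depend on the network, but not on its signals or histories.*

*Proof.* Necessity is immediate. Conversely, the one-agent networks give Assumption 1(b), and differentiation gives $\Lambda\le-\varepsilon$. Apply Proposition 1. ∎

**Corollary 2.** *Under Assumption 1, multiply all arguments $v_{kl}$, $k\ge1$, of every $f_a$ by a gain $c>0$. The new library is scalable if and only if $c\rho(0)<1$. It has a network with an unstable periodic solution if and only if $c\rho(0)>1$.*

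*Proof.* Rescaling $v$ is a bijection between the regimes of the two libraries. It preserves $B_{0l}$ and multiplies every link by $c$. Apply Propositions 1 and 2. ∎

### B. Formation scalability

With the gains and delay used in [1], each coordinate of the position error of a robot with $k$ neighbours obeys

$$\ddot e_i+\dot e_i+0.7e_i=0.035\sum_{j\in\mathcal N_i}\big(e_j(t-0.1)-e_i(t-0.1)\big).$$

Consider the library with types $k=0,\dots,m$. *It is scalable exactly when $m\le32$.* As this example is linear, the conditions can be checked by a classical frequency calculation.

Put $c=0.035k$, $p(s)=s^2+s+0.7$ and $Q(s)=ce^{-0.1s}/(p(s)+ce^{-0.1s})$. For $0\le c<10$, the imaginary part of the denominator at $s=\mathrm i\omega$ vanishes only at $\omega=0$, which is not a root. By continuity in $c$, the isolated agent is exponentially stable.

The inequality $|Q(\mathrm i\omega)|<1$ is equivalent to

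$$(\omega^2-0.7)^2+\omega^2>2c\big[(\omega^2-0.7)\cos(0.1\omega)+\omega\sin(0.1\omega)\big]. \tag{16}$$

Let $k\le32$, so that $c\le1.12$. For $\omega^2<0.7$, the right side is at most $0.224\omega^2$, and (16) holds. For $\omega^2\ge0.7$, the difference of the two sides is at least

$$\omega^4-2.864\omega^2+2.058=(\omega^2-1.432)^2+0.007376>0.$$

By the maximum principle and continuity, $|Q|<1$ on a half-plane $\operatorname{Re}s\ge-\varepsilon$ common to these types. In an exponential solution, each $e_i$ is $Q(s)$ times the average of its neighbours. Considering an agent of largest modulus excludes characteristic roots in this half-plane. Thus $\Lambda<0$.

For $k=33$ and $\omega=1.2$, the left side of (16) is $1.9876$ and the right side exceeds $2.02$. Feeding this sinusoid to all leaves shows that $\rho(0)>1$ for that type alone. Some 33-regular formation is therefore unstable.

## VI. Examples

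*1) Restricted wirings do not suffice.* Let $n=m=16$, with no delays, and let $W$ be a Hadamard matrix of order 16. Consider

$$\dot x_i=-x_i+\tfrac18W(v_{i1}^1,\dots,v_{i,16}^{16})^T,$$

where port $k$ contributes only its $k$-th coordinate.

Suppose no agent is heard twice through the same port number, as on lattices and Cayley graphs. The coupling matrix then has Euclidean norm at most $\|W\|/8=1/2$. All such networks contract at rate $1/2$.

Trees are among these networks. In a tree of depth $r$, a constant input $\pm e_{k_r}$ at a leaf contributes $\pm8^{-r}$ to the first coordinate of the root. Aligning the signs gives $16^r/8^r=2^r$. This restricted family therefore has a common margin but no size-independent bound.

*2) Equilibria do not suffice.* Let $m=1$, with no delays, and let $x=(p,q,\varphi)\in\mathbb C\times\mathbb C\times\mathbb R\cong\mathbb R^5$. With $\psi(y)=y/\sqrt{1+|y|^2}$, take

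$$\dot p=-p+2e^{-\mathrm iv^\varphi}\psi(v^q),\qquad\dot q=(-1+20\mathrm i)q+2e^{\mathrm iv^\varphi}\psi(v^p),\qquad\dot\varphi=-\varphi.$$

Assumption 1 holds. Consider an equilibrium of any network under constant signals, and suppose it has an eigenvalue with $\operatorname{Re}s\ge-1/2$. The $\varphi$-components of the eigenvector vanish. Comparing its largest $p$- and $q$-components gives

$$|s+1|\min_\pm|s+1\pm20\mathrm i|\le4.$$

This is impossible, since both factors are at least $1/2$ and one is at least $10$. All equilibria thus share the margin $1/2$.

Now let one agent listen to itself at $x=0$, with offset $\delta^\varphi(t)=20t\bmod2\pi$. Its linearization has the solution $e^t(1,e^{20\mathrm it},0)$. Hence $\Lambda\ge1$, and the library is not scalable.

## VII. Conclusions and discussion

Under Assumption 1, scalability over all wirings and reference signals is equivalent to a common Floquet margin. Geometric amplification is always witnessed by an unstable finite regular network.

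The unstable network may need periodic offsets, feedforward inputs on all state components, and different admissible delay signals at different agents. We have not proved a converse when these are constrained, for instance to one common time-varying delay. The proof also gives no bound on the size or period of the unstable network.

## Appendix: proof of Lemma 2

Following the $J$-method of interpolation [18], define

$$[M]=\inf\Big\{\sum_i\|M^i\|_*^\vartheta\|M^i\|^{1-\vartheta}:\ M=\sum_iM^i\Big\},$$

with the infimum over finite decompositions. This is a submultiplicative norm equivalent to the operator norm. Fix a nonzero bounded functional $\varphi$ and put $\|y\|_\circ=[y\otimes\varphi]$. This is an equivalent norm on $\mathcal X$, and $\|M\|_\circ\le[M]$.

Let $\mathsf a$ and $\mathsf b$ be the two maxima in the statement. On the real coefficient space with norm $|c|_\infty$, put $E(c)=\sum_\ell c_\ell E_\ell$ and $M(c)=J_2E(c)J_1$. By convexity,

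$$\|M(c)\|_*\le\mathsf a|c|_\infty,\qquad\|E(c)\|\le\mathsf b|c|_\infty.$$

Fix $A>4/(1-\vartheta)$. For $k\ge0$, choose $J_{i,k}$ of rank at most $2^k$ with $\|J_i-J_{i,k}\|\le C2^{-Ak}$. The map $c\mapsto J_{2,k}E(c)J_{1,k}$ has real rank at most $n_k=2\cdot4^k$.

There is a projection $\Pi_k$ with the same kernel as this map and norm at most $n_k$. To obtain it, lift an Auerbach basis of the quotient by the kernel to unit vectors. Since $(I-\Pi_k)c$ lies in the kernel,

$$\|M((I-\Pi_k)c)\|\le Cn_k2^{-Ak}\mathsf b|c|_\infty. \tag{17}$$

Set $\Pi_{-1}=0$ and $\Delta_k=\Pi_k-\Pi_{k-1}$. The rank of $\Delta_k$ is at most $2n_k$. For $|c|_\infty\le1$,

$$\|M(\Delta_kc)\|_*\le2n_k\mathsf a,\qquad\|M(\Delta_kc)\|\le Cn_k2^{-Ak}\mathsf b.$$

Let $e_\ell$ be the coordinate vectors. Applying (1) in the norm $[\cdot]$ gives

$$\sum_\ell[M(\Delta_ke_\ell)]\le Cn_k^2\,2^{-A(1-\vartheta)k}\mathsf a^\vartheta\mathsf b^{1-\vartheta}.$$

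By (17), $M_\ell=\sum_kM(\Delta_ke_\ell)$ in norm. The last bound is summable in $k$, with a constant independent of $\|\cdot\|_*$ and of the number of terms $\ell$. ∎
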